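# Approximating numerically quasiseparable matrices: sharp dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance, in the spectral norm, between a matrix and the quasiseparable matrices of a given order, when the singular values of its off-diagonal blocks are known.

We prove that, for every $\gamma>0$, every square matrix lies within $c_0\gamma$ of a matrix in which each maximal off-diagonal block has rank at most $\sum_j\min\{1,\sigma_j/\gamma\}$. Here the $\sigma_j$ are the singular values of the corresponding original block, and $c_0$ is an absolute constant (our value is $10^6$). We also prove a matching lower bound: for every nonincreasing sequence $s$, the largest distance from order $k$, over matrices of all sizes whose blocks satisfy $\sigma_j\le s_j$, is $\min_{0\le i\le k}(k+1-i)^{-1}\sum_{j>i}s_j$ up to absolute constants. The proof uses the solution of the Kadison–Singer problem. A randomized variant avoids it, at the price of an additive $O(\log n)$ in the ranks.

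As consequences, a semidefinite program estimates the distance of an individual matrix up to a constant factor and a doubling of the order. Moreover, solutions of multiterm Sylvester equations with quasiseparable data have approximants of order $m$ with relative error $O(1/m)$, where the constant depends only on the order of the data and on a nuclear-norm condition number.

## 1. Introduction

We address the approximation problem

$$d_k(A):=\min_{B\in\mathcal Q_k}\|A-B\|_2, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ and $\mathcal Q_k$ is the set of *quasiseparable* matrices of order at most $k$. More precisely, let $\mathrm{Off}(B)$ be the collection of the blocks

$$L_t(B):=B(t+1:n,\,1:t),\qquad U_t(B):=B(1:t,\,t+1:n),\qquad t=1,\dots,n-1.$$

Then $B\in\mathcal Q_k$ when all of them have rank at most $k$.

Many dense matrices have off-diagonal blocks with decaying singular values. Examples are the solutions of Sylvester and Riccati equations [15, 17], the iterates of cyclic reduction [5], and matrix functions [16]. Such estimates concern one block at a time, whereas a computation needs a single structured matrix. Since the blocks overlap, the Eckart–Young theorem gives only

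$$d_k(A)\ \ge\ \max_{Y\in\mathrm{Off}(A)}\sigma_{k+1}(Y). \tag{1.2}$$

In their study of rank structured Sylvester equations, Massei, Palitta and Robol [15, Theorem 2.16] reverse (1.2) at the cost of a factor $2\sqrt n$. It is natural to ask which information on the blocks controls $d_k(A)$ uniformly in $n$, and how well.

An example shows that $\sigma_{k+1}$ alone does not. Let $n=2^N$, let $P_l$ be the orthogonal projector that averages a vector over the dyadic blocks of length $2^l$, and set

$$A=\frac1N(P_1+\dots+P_N).$$

Every off-diagonal block has at most $N$ nonzero singular values, all bounded by $2\pi/N$ (see Section 3). On the other hand, if $\mathbf 1$ is the vector of ones, $\mathbf 1^TA\mathbf 1/n$ and $\operatorname{tr}(A)/n$ differ by at least $1-1/N$, while these two quantities coincide for a diagonal matrix. Hence $d_0(A)\ge\frac12(1-1/N)$. Many small singular values can thus add up to a large error.

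The question also has a long history in control theory. A lower triangular matrix is the input–output map of a time-varying linear system, and $\operatorname{rank}L_t$ is its minimal state dimension at time $t$. Dewilde and van der Veen [9] extended the Adamyan–Arov–Krein theorem [1] to this setting. Their result makes the error small on each block, and it leads to a factor $O(\log n)$ in (1.2); see Remark 2.3. The spectral-norm bounds for balanced truncation by Lall and Beck [13] and by Sandberg and Rantzer [20] depend on how the singular values vary with $t$. In the related HSS format, the Frobenius-norm guarantee of [2] loses a factor that grows with the depth of the tree.

Dimension-free results are classical for Toeplitz operators. Glover [11] bounds the error by a multiple of the sum of the neglected Hankel singular values. For scalar symbols, theorems of Peller [19] and Pekarskii [18] give an error $O(1/k)$ as soon as the Hankel operator is of trace class. These results rest on the Fourier transform, which is not available for a general matrix.

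In this work we determine the answer up to absolute constants. For $\gamma>0$ define the *soft rank*

$$r_\gamma(Y):=\sum_j\min\{1,\sigma_j(Y)/\gamma\}.$$

We show that any square matrix can be perturbed by $O(\gamma)$ so that, simultaneously for all its off-diagonal blocks, the new rank is at most the old soft rank (Theorem 2.10). In particular,

$$d_k(A)\le c_0\max_{Y\in\mathrm{Off}(A)}\theta_k(\sigma(Y)),\qquad 
\theta_k(s):=\min_{0\le i\le k}\frac1{k+1-i}\sum_{j>i}s_j, \tag{1.3}$$

with $c_0=10^6$. For every nonincreasing sequence $s$ of bounds on the singular values, $\theta_k(s)$ is the correct order of the worst case over all dimensions (Theorem 3.2). In the example above, (1.3) gives $d_k(A)=O(1/(k+1))$ uniformly in $N$, although the singular value bounds show no decay before the index $N$.

Section 2 contains the proof of the approximation theorem and Section 3 the lower bound. In Section 4 we estimate the distance of an individual matrix by convex optimization, and we give a randomized substitute for the nonconstructive step of the proof. Section 5 treats Sylvester equations and their multiterm generalizations, and Section 6 lists what remains open.

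## 2. From off-diagonal singular values to an approximant

Singular values are listed in nonincreasing order and padded with zeros. We write $\|\cdot\|_*$ for the nuclear norm, and we set $\|A\|_{\rm off}:=\max_{Y\in\mathrm{Off}(A)}\|Y\|_*$.

### 2.1. Cuts, intervals and loads

We call $t\in\{1,\dots,n-1\}$ a *cut*. An *interval* is a set of consecutive indices, and it *crosses* $t$ if it contains both $t$ and $t+1$.

**Definition 2.1.** A *weighted family* is a finite list of intervals $I_a$, each with at least two elements, with weights $\lambda_a\ge0$. Its *load* at the cut $t$ is
$$\ell(t):=\sum_{a:\ I_a\text{ crosses }t}\lambda_a .$$

The proof has three steps. We first separate the singular values above $\gamma$. We then write the remainder as a sum of rank-one matrices supported on intervals, with a load controlled by the nuclear norms of the blocks. Finally, we compress this sum so that its ranks become proportional to the load.

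### 2.2. Separating the large singular values

The following lemma is the theorem of Dewilde and van der Veen [9], together with the estimate on the anticausal part that Glover [11] proved in the time-invariant case. We include a proof, which follows their idea of a unitary dilation.

**Lemma 2.2.** *Let $T$ be strictly lower triangular, let $\gamma>0$, and let $\nu_t$ be the number of singular values of $L_t(T)$ larger than $\gamma$. There is $E$ with $\|E\|_2\le\gamma$ such that, for all $t$ and $j$,*
$$\operatorname{rank}L_t(T-E)\le\nu_t,\qquad \sigma_j(U_t(E))\le\sigma_{j+\nu_t}(L_t(T)).$$

*Proof.* Put $H_t=L_t(T)$, with $H_0,H_n$ empty and $\nu_0=\nu_n=0$. By taking slightly larger thresholds and passing to a limit point, we may assume that $\gamma$ is not a singular value of any $H_t$. We scale so that $\gamma=1$. The form $q_t(z)=\|z\|^2-\|H_tz\|^2$ on $\mathbb C^t$ is then nondegenerate, with $\nu_t$ negative squares.

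For $z\in\mathbb C^{t-1}$ let
$$F_tz=\big((z,0),\ T(t,1:t-1)z\big)\in\mathbb C^t\times\mathbb C.$$
The map $F_t$ is isometric from $q_{t-1}$ to the form $(z',e)\mapsto q_t(z')-|e|^2$. The orthogonal complement of its range therefore has dimension $2$, with $b_t=1+\nu_t-\nu_{t-1}$ negative and $2-b_t$ positive squares. Choosing a normalized orthogonal basis of this complement, we can write every pair uniquely as
$$(z_t,e_t)=F_tz_{t-1}+F_t^+\alpha_t+F_t^-\beta_t,\qquad \alpha_t\in\mathbb C^{2-b_t},\quad\beta_t\in\mathbb C^{b_t}, \tag{2.1}$$
and then
$$q_t(z_t)-|e_t|^2=q_{t-1}(z_{t-1})+\|\alpha_t\|^2-\|\beta_t\|^2. \tag{2.2}$$

Given $u,e\in\mathbb C^n$, set $z_n=u$ and use (2.1) for $t=n,\dots,1$. This defines $\alpha,\beta\in\mathbb C^n$, and summing (2.2) gives $\|u\|^2+\|\beta\|^2=\|e\|^2+\|\alpha\|^2$. The $2n$-dimensional space of these quadruples is thus the graph of a unitary map $W:(u,\beta)\mapsto(e,\alpha)$. Let $E$ be its block $u\mapsto e$, so that $\|E\|_2\le1$.

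Fix $t$, and partition $W$ into blocks $W_{11},W_{12},W_{21},W_{22}$ according to whether the index of a variable is at most $t$ or larger. Suppose that $u_s=0$ and $\beta_s=0$ for $s>t$, and put $\zeta_s=z_s-u_{1:s}$. For $s>t$ we have $(u_{1:s},(Tu)_s)=F_su_{1:s-1}$, whence
$$(\zeta_s,\ e_s-(Tu)_s)=F_s\zeta_{s-1}+F_s^+\alpha_s .$$
Since $\zeta_n=0$, summing the corresponding identities (2.2) gives
$$\sum_{s>t}\big(|e_s-(Tu)_s|^2+\|\alpha_s\|^2\big)=-q_t(\zeta_t).$$
As a form in the remaining inputs, the right-hand side has at most $\nu_t$ positive squares. So $W_{21}-(H_t\oplus0)$ has rank at most $\nu_t$, which proves the first claim.

The block $W_{11}$ has $2t-\nu_t$ rows and $2t+\nu_t$ columns. The identities $W_{12}W_{12}^*=I-W_{11}W_{11}^*$ and $W_{21}^*W_{21}=I-W_{11}^*W_{11}$, followed by Weyl's inequality, give
$$\sigma_j(W_{12})=\sigma_{j+2\nu_t}(W_{21})\le\sigma_{j+\nu_t}(H_t).$$
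The second claim follows because $U_t(E)$ is a submatrix of $W_{12}$. ∎

**Remark 2.3.** The lower triangular part of $T-E$ has the desired ranks. Discarding the strictly upper part costs at most $\lceil\log_2n\rceil\gamma$, as one sees by splitting it dyadically. Hence (1.2) can be reversed with the factor $2(1+\lceil\log_2n\rceil)$. To obtain a bound free of $n$, we approximate this upper part instead of discarding it.

### 2.3. Splitting into local rank-one terms

The next result plays the role of the atomic decomposition of trace class Hankel operators [8, 19]. The important point is that the estimate holds at each cut separately.

**Lemma 2.4.** *Every strictly lower triangular $T$ can be written as $T=\sum_a\lambda_ay_ax_a^*$, where $x_a,y_a$ are unit vectors supported in $I_a$, and $(I_a,\lambda_a)$ is a weighted family with*
$$\ell(t)\le5\|L_t(T)\|_*\qquad\text{for every cut }t.$$

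*Proof.* Consider the decompositions $T=\sum_IT_I$, where $I$ runs over the intervals with at least two elements and $T_I$ is supported in $I\times I$. Give $I$ the weight $\|T_I\|_*$. By the SVD, it suffices to find such a decomposition with the stated load.

The vectors that dominate the load of some decomposition form a closed, convex, upward closed subset of $\mathbb R_+^{n-1}$. By the separation theorem it is therefore enough to find, for each choice of $w_1,\dots,w_{n-1}>0$, a decomposition with
$$\sum_Iw(I)\|T_I\|_*\le5\sum_tw_t\|L_t(T)\|_*,\qquad w(I):=\sum_{t:\ I\text{ crosses }t}w_t. \tag{2.3}$$

Place the index $i$ at the point $p_i=\sum_{t<i}w_t$. For $u\in(p_t,p_{t+1})$, let $T^u$ agree with $T$ on the block $L_t$ and vanish elsewhere. For $r>0$, let $D_{u,r}$ be diagonal, with $i$th entry $|p_i-u|/r$ if this number is at most $1$, and $0$ otherwise. In the entry $(i,j)$, the substitution $a=(p_i-u)/r$, $b=(u-p_j)/r$ gives
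$$\int_{p_1}^{p_n}\!\!\int_0^\infty D_{u,r}T^uD_{u,r}\,\frac{dr\,du}{r^2}=c\,T,\qquad c=\int_0^1\!\!\int_0^1\frac{ab}{a+b}\,da\,db=\frac23(1-\log2)>\frac15 .$$
The integrand is supported in $I\times I$, where $I=\{i:|p_i-u|\le r\}$ satisfies $w(I)\le2r$. It vanishes if $I$ has fewer than two elements. Collecting the contributions with the same $I$ and dividing by $c$ defines the matrices $T_I$.

For every unit vector $x$ we have $\int_0^\infty\|D_{u,r}x\|^2\,dr/r=\frac12$. The SVD of $T^u$ and the Cauchy–Schwarz inequality then give
$$\int_0^\infty2r\,\|D_{u,r}T^uD_{u,r}\|_*\,\frac{dr}{r^2}\le\|T^u\|_* .$$
Integration in $u$ yields (2.3). ∎

### 2.4. Compressing a sum of local terms

A cut may be crossed by a very large number of terms of tiny weight, and their intervals need not be nested. We organize them into layers by repeatedly removing a cover made of long intervals. A similar peeling is used in [10] for graphs of bounded pathwidth.

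**Lemma 2.5.** *Let $(I_a,\lambda_a)$ be a weighted family with load $\ell$. There are weights $0\le\lambda'_a\le\lambda_a$ and a partition of $\{1,\dots,n\}$ into intervals, called cells, such that:*

1. *the intervals that meet any given cell have total $\lambda'$-weight at most $3$;*
2. *if $\lambda'_a<\lambda_a$, then $I_a$ meets at most two cells;*
3. *the load of $\lambda-\lambda'$ at $t$ is at most $\max\{\ell(t)-1,0\}$;*
4. *if a cell crosses $t$, then $\ell(t)\ge1$.*

*Proof.* Let $m(s,t)$ be the total weight of the intervals that cross both $s$ and $t$, with $m(s,n)=0$. Set $c_0=0$ and $c_1=1$. As long as $c_i<n$, let $c_{i+1}$ be the smallest $c>c_i$ with $m(c_i,c)<1$. The cells are $J_i=\{c_i+1,\dots,c_{i+1}\}$. If $c_i<t<c_{i+1}$, then $\ell(t)\ge m(c_i,t)\ge1$, which proves (4).

For each cut $c_i$, choose weights $0\le\lambda^{(i)}\le\lambda$ that

- are supported on the intervals crossing both $c_i$ and $c_{i+1}-1$,
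- have total $\min\{1,m(c_i,c_{i+1}-1)\}$, and
- agree with $\lambda$ on the intervals crossing both $c_i$ and $c_{i+1}$.

This is possible because $m(c_i,c_{i+1})<1$. Set $\lambda'_a=\max_i\lambda_a^{(i)}$.

An interval that meets three cells crosses two consecutive cuts $c_i,c_{i+1}$, so (2) holds. If $c_i\le t<c_{i+1}$, the support of $\lambda^{(i)}$ consists of intervals crossing $t$. Its total weight is $1$, unless $c_{i+1}=c_i+1$, in which case it is $\min\{1,\ell(t)\}$. This gives (3).

Finally, let $I_a$ meet $J_i$, with $\lambda'_a>0$. The indices $j$ such that $I_a$ crosses $c_j$ are consecutive, and they include $i$ or $i+1$. If there is only one such index $j$, then $\lambda'_a=\lambda_a^{(j)}$. Otherwise they include a pair $j,j+1$ with $j\in\{i-1,i,i+1\}$, and $\lambda_a'=\lambda_a=\lambda_a^{(j)}$. In both cases $\lambda'_a\le\lambda_a^{(i-1)}+\lambda_a^{(i)}+\lambda_a^{(i+1)}$, where undefined terms are zero. This proves (1). ∎

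We need the following form of the theorem of Marcus, Spielman and Srivastava [14].

**Theorem 2.6** (Kyng, Luh and Song [12, Theorem 1.4]). *Let $\xi_b$ be finitely many independent real random variables with finite support, let $u_b\in\mathbb C^d$, and let $\sigma^2=\|\sum_b\operatorname{Var}[\xi_b](u_bu_b^*)^2\|_2$. There are values $\varepsilon_b$ in the support of $\xi_b$ such that $\|\sum_b(\mathbb E[\xi_b]-\varepsilon_b)u_bu_b^*\|_2\le4\sigma$.*

**Lemma 2.7.** *Let $\|v_b\|\le1$, $\mu_b>0$ and $\sum_b\mu_bv_bv_b^*\preceq I$. Suppose that the finitely many indices $b$ are divided into groups, each of total weight at most $3$. There is a set $\Sigma$, with at most $768$ indices in each group, such that*
$$v_b^*\omega=0\ \text{ for all }b\in\Sigma\quad\Longrightarrow\quad\sum_b\mu_b|v_b^*\omega|^2\le\tfrac12\|\omega\|^2. \tag{2.4}$$

*Proof.* Let $\eta=3/512$. After splitting indices into copies, we may assume $\mu_b\le\eta$. Add one coordinate for each group, and set $u_b=(v_b,e_{g}/\sqrt3)$ when $b$ is in the group $g$. Then $\|u_b\|^2\le4/3$ and $\|\sum_b\mu_bu_bu_b^*\|_2\le2$.

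Take $\xi_b\in\{0,\eta\}$ with mean $\mu_b$. Since $\operatorname{Var}[\xi_b]\le\eta\mu_b$, we have $\sigma^2\le\frac83\eta=\frac1{64}$. Theorem 2.6 provides $\Sigma$ with
$$\Big\|\sum_b\mu_bu_bu_b^*-\eta\sum_{b\in\Sigma}u_bu_b^*\Big\|_2\le\frac12 .$$
Testing on $(\omega,0)$ gives (2.4). Testing on $(0,e_g)$ shows that the number $N_g$ of selected indices in the group $g$ satisfies $\eta N_g/3\le3/2$. ∎

We can now prove the central estimate. Its mechanism is that of a Kalman filter: the layers are added from the finest to the coarsest, and a few local linear constraints per layer keep the partial sums bounded.

**Theorem 2.8.** *Let $S=\sum_a\lambda_ax_ax_a^*$, where $x_a$ is a unit vector supported in $I_a$ and the weighted family $(I_a,\lambda_a)$ has load $\ell$. For every $\delta>0$ there is a Hermitian $\widehat S$ with*
$$0\preceq S-\widehat S\preceq8\delta I,\qquad\operatorname{rank}L_t(\widehat S)\le2304\,\ell(t)/\delta\quad\text{for every cut }t.$$

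*Proof.* We scale so that $\delta=1$.

*Layers.* Apply Lemma 2.5 to the family, then to the weights that remain, and so on. Round $g$ produces the *layer* $g$, with weights $\lambda'$, and a partition $\mathcal P_g$. The load that remains after it is at most $\max\{\ell(t)-g,0\}$, so nothing is left after finitely many rounds, say $p$. Let $G_g$ have as columns the nonzero vectors $\sqrt{\lambda'_a}\,x_a$ of layer $g$. Then $S=GG^*$ with $G=[G_1,\dots,G_p]$.

For each column $a$ of layer $g$, and each cell $J\in\mathcal P_g$ on which $x_a$ does not vanish, introduce an index $b$. Let $z_b$ be the normalized restriction of $x_a$ to $J$, set $\mu_b=\lambda'_a$, and put $b$ in the group $(g,J)$. By Lemma 2.5(1), each group has weight at most $3$. For fixed $a$ and $g$, the vectors $z_b$ are orthonormal and their span contains $x_a$. Therefore
$$G_gG_g^*\preceq\sum_{b\text{ in layer }g}\mu_bz_bz_b^*\preceq3I, \tag{2.5}$$
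where the second inequality holds because the sum is block diagonal, with blocks of trace at most $3$.

*The error.* For $\omega=(\omega_1,\dots,\omega_p)$ put $\xi_g=\sum_{h>g}G_h\omega_h$. For $b$ in layer $g$ define $f_b(\omega)=z_b^*\xi_g$, and set
$$\mathcal E(\omega):=4\|\omega\|^2+\sum_b\mu_b|f_b(\omega)|^2 .$$
From $\xi_{g-1}=\xi_g+G_g\omega_g$ and (2.5) we obtain
$$\|\xi_{g-1}\|^2\le\|\xi_g\|^2+\|G_g^*\xi_g\|^2+4\|\omega_g\|^2\le\|\xi_g\|^2+\sum_{b\text{ in layer }g}\mu_b|f_b(\omega)|^2+4\|\omega_g\|^2 .$$
Since $\xi_p=0$, it follows that $\|\xi_g\|^2\le\mathcal E(\omega)$ for $g=0,\dots,p$. In particular, $\|G\omega\|^2\le\mathcal E(\omega)$ and $|f_b(\omega)|^2\le\mathcal E(\omega)$.

Thus Lemma 2.7 applies to the functionals $f_b$, in coordinates where $\mathcal E$ is the squared Euclidean norm. On the subspace $\mathcal N=\bigcap_{b\in\Sigma}\ker f_b$ it gives $\mathcal E(\omega)\le4\|\omega\|^2+\frac12\mathcal E(\omega)$, and hence
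$$\|G\omega\|^2\le8\|\omega\|^2,\qquad\omega\in\mathcal N.$$
In the original coordinates, let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$, and define $\widehat S=G\Pi G^*$. Then $0\preceq S-\widehat S=G(I-\Pi)G^*\preceq8I$.

*The ranks.* Fix a cut $t$. If $b$ is in the group $(g,J)$, then $f_b$ involves only columns of the layers $h>g$ whose intervals meet $J$. Call $b$ *one-sided* if these intervals all lie in $\{1,\dots,t\}$, or all lie in $\{t+1,\dots,n\}$.

Suppose that $g>\ell(t)$. The load at $t$ before round $g$ is less than $1$, so $J$ does not cross $t$, by Lemma 2.5(4). No interval of a later layer crosses $t$ either. Hence $b$ is one-sided.

Suppose that $g\le\ell(t)$. By Lemma 2.5(2), the intervals involved lie in the union of $J$ and its two neighbors. This union crosses $t$ for at most three cells $J$.

Altogether, the indices that are not one-sided lie in at most $3\ell(t)$ groups, and at most $2304\,\ell(t)$ of them belong to $\Sigma$.

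The space $\mathcal N^\perp$ is spanned by the vectors representing the selected functionals. Those that are one-sided on the left and those that are one-sided on the right involve disjoint sets of coordinates. Let $\Pi_-$ and $\Pi_+$ be the projectors onto their respective spans. Then $\Pi=\Pi_-+\Pi_++\Pi_0$ with $\operatorname{rank}\Pi_0\le2304\,\ell(t)$. The matrices $G\Pi_\pm G^*$ are supported in the two diagonal blocks determined by $t$, so $L_t(\widehat S)=L_t(G\Pi_0G^*)$. ∎

**Corollary 2.9.** *Let $K$ be strictly upper triangular and $\delta>0$. There is $\widehat K$ such that $\|K-\widehat K\|_2\le4\delta$ and, for every $t$, both $L_t(\widehat K)$ and $U_t(\widehat K)$ have rank at most $23040\,\|U_t(K)\|_*/\delta$.*

*Proof.* Lemma 2.4, applied to $K^*$, gives $K=\sum_a\lambda_ay_ax_a^*$ with load at most $5\|U_t(K)\|_*$. Let $w_a\in\mathbb C^{2n}$ have the entries of $y_a/\sqrt2$ in the odd positions and those of $x_a/\sqrt2$ in the even ones. Then $K$ is the submatrix of $S=\sum_a2\lambda_aw_aw_a^*$ with odd rows and even columns.

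With the doubled intervals, the load of $S$ at the cut $2t$ is at most $10\|U_t(K)\|_*$. Let $\widehat K$ be the same submatrix of the matrix $\widehat S$ in Theorem 2.8. The rank bounds are inherited from $\widehat S$, and $K-\widehat K$ is a submatrix of $S-\widehat S-4\delta I$, whose norm is at most $4\delta$. ∎

### 2.5. The approximation theorem

**Theorem 2.10.** *Let $c_0=10^6$. For every $A\in\mathbb C^{n\times n}$ and $\gamma>0$ there is $\widehat A$ with $\|A-\widehat A\|_2\le c_0\gamma$ such that, for every cut $t$,*
$$\operatorname{rank}L_t(\widehat A)\le r_\gamma(L_t(A)),\qquad\operatorname{rank}U_t(\widehat A)\le r_\gamma(U_t(A)).$$
*If $A$ is Hermitian or triangular, $\widehat A$ can be chosen with the same property.*

*Proof.* Let $T$ be the strictly lower triangular part of $A$. With $\nu_t$ as in Lemma 2.2, put $\tau_t=\sum_{j>\nu_t}\sigma_j(L_t(T))$, so that $r_\gamma(L_t(A))=\nu_t+\tau_t/\gamma$. That lemma gives
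$$T=T_1+K+E,\qquad\|E\|_2\le\gamma,$$
where $T_1$ is lower triangular with $\operatorname{rank}L_t(T_1)\le\nu_t$, and $K$ is the strictly upper triangular part of $-E$. Moreover, $\|U_t(K)\|_2\le\gamma$ and $\|U_t(K)\|_*\le\tau_t$.

Apply Corollary 2.9 with $\delta=46080\,\gamma$. We obtain $\widehat K$ with $\|K-\widehat K\|_2\le184320\,\gamma$, and both its blocks at the cut $t$ have rank at most $\tau_t/(2\gamma)$.

It remains to move the upper part of $\widehat K$ below the diagonal. The blocks $U_t(\widehat K)$ have norm at most $\gamma'=184321\,\gamma$. Apply Lemma 2.2, with threshold $\gamma'$, to the strictly lower part of $\widehat K^*$, and take adjoints. No singular value exceeds the threshold, so we get $E'$ such that $\|E'\|_2\le\gamma'$, the matrix $\widehat K-E'$ is lower triangular, and
$$\operatorname{rank}L_t(E')\le\operatorname{rank}U_t(\widehat K)\le\tau_t/(2\gamma).$$
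Therefore $\widehat T=T_1+\widehat K-E'$ is lower triangular, and
$$\operatorname{rank}L_t(\widehat T)\le\nu_t+\tau_t/\gamma,\qquad\|T-\widehat T\|_2\le368642\,\gamma .$$

Construct $\widehat T'$ in the same way from $A^*$, and set $\widehat A=\operatorname{diag}(A)+\widehat T+(\widehat T')^*$. If $A$ is Hermitian, take $\widehat T'=\widehat T$. Triangularity is preserved because a zero block has soft rank zero. ∎

**Corollary 2.11.** *The bound (1.3) holds for all $A$ and $k\ge0$. In particular,*
$$d_k(A)\le\frac{c_0\|A\|_{\rm off}}{k+1},\qquad d_{2k}(A)\le\frac{c_0}{k+1}\max_{Y\in\mathrm{Off}(A)}\sum_{j>k}\sigma_j(Y). \tag{2.6}$$

*Proof.* Let $\gamma>\max_Y\theta_k(\sigma(Y))$. For each block $Y$ there is $i\le k$ with
$$r_\gamma(Y)\le i+\gamma^{-1}\sum_{j>i}\sigma_j(Y)<k+1.$$
Hence the matrix $\widehat A$ of Theorem 2.10 belongs to $\mathcal Q_k$. The two special cases correspond to $i=0$ and, at order $2k$, to $i=k$. ∎

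**Remark 2.12.** Algebraic rates are transferred without loss. If $\sigma_j(Y)\le Mj^{-\alpha}$ for all blocks, with $\alpha>1$, the choice $i=\lfloor k/2\rfloor$ gives
$$d_k(A)\le c_0\,\frac{2^\alpha\alpha}{\alpha-1}\,M(k+1)^{-\alpha}.$$
By (1.2), the converse implication holds with constant $1$.

**Remark 2.13.** Theorem 2.10 extends to bounded causal operators on $\ell^2(\mathbb Z)$ with finite-dimensional inputs and outputs at each time. Pad the blocks to make them square, apply the theorem to the finite sections of the strictly causal part, and take a weak limit, which preserves both the norm bound and the rank bounds. So a time-varying system with Hankel operators $H_t$ has a causal approximant with induced-norm error at most $c_0\gamma$ and state dimension at most $r_\gamma(H_t)$ at each time $t$.

## 3. Sharpness of the bound

We now show that $\theta_k$ cannot be replaced by a quantity of smaller order, whatever the singular value bounds are. The argument imitates the classical fact that a bounded rational function of degree $m$ has total variation $O(m)$.

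**Lemma 3.1.** *Let $m\ge0$ be an integer, let $h>0$, and let $h/8\ge a_1\ge\dots\ge a_N\ge0$ satisfy $\sum_la_l\ge13(m+1)h$. There are signs $\varepsilon_l$ such that the matrix $A=\sum_{l=1}^N\varepsilon_la_lP_l$, of size $n=2^N$, satisfies $d_m(A)>h/8$ and*
$$\sigma_j(Y)\le2\pi a_j\qquad\text{for all }Y\in\mathrm{Off}(A),$$
*where $a_j=0$ for $j>N$.*

*Proof.* Each off-diagonal block of $P_l$ has rank at most $1$. For any signs, the entry $(p,q)$ of $\sum_{l\ge j}\varepsilon_la_lP_l$ has modulus at most $2a_j/(|p-q|+1)$. By Hilbert's inequality, the off-diagonal blocks of this sum have norm at most $2\pi a_j$. This proves the bound on the singular values.

Let $S_l=\sum_{p\le l}\varepsilon_pa_p$, with $S_0=0$. Choose the signs so that $S_l$ increases until it is at least $h$, then decreases until it is at most $0$, and so on. All the $S_l$ lie in $[-h/8,9h/8]$. Each sweep uses weight at most $5h/4$, so more than $10m$ sweeps are completed. The eigenvalues of $A$ are the numbers $S_l$, whence $\|A\|_2\le9h/8$.

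For any $B$ and $0\le l\le N$, define $\beta_l(B)=2^l\operatorname{tr}(BP_l)/n$, with $P_0=I$. Then $|\beta_l(B)|\le\|B\|_2$, and $n\beta_l(B)$ is the sum of the entries of $B$ in the dyadic diagonal blocks of size $2^l$. It follows that
$$\sum_{l=1}^N|\beta_l(B)-\beta_{l-1}(B)|\le\frac1n\sum_{p\ne q}|B_{pq}|\le4\|B\|_{\rm off}. \tag{3.1}$$
For the last inequality, observe that the entries with $p>q$ and $p+q=2t+1$ lie in distinct rows and columns of $L_t(B)$. Their moduli thus sum to at most $\|L_t(B)\|_*$. The same holds for $p+q=2t+2$, and above the diagonal.

We have $\beta_l(A)=S_l+\sum_{p>l}\varepsilon_pa_p2^{l-p}$, so $|\beta_l(A)-S_l|\le h/8$. Suppose that $B\in\mathcal Q_m$ and $\|A-B\|_2\le h/8$. Then $\beta_l(B)$ changes by at least $h/2$ in each complete sweep, and the left-hand side of (3.1) exceeds $5mh$. The right-hand side is at most $4m\|B\|_2\le5mh$, a contradiction. ∎

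**Theorem 3.2.** *Let $s_1\ge s_2\ge\dots\ge0$. Let $D_k(s)$ be the supremum of $d_k(A)$ over the square matrices of all sizes such that $\sigma_j(Y)\le s_j$ for every $j$ and every $Y\in\mathrm{Off}(A)$. Then, for every $k\ge0$,*
$$\frac1{700}\,\theta_k(s)\le D_k(s)\le c_0\,\theta_k(s).$$
*In particular, $D_k(s)$ is finite if and only if $s$ is summable.*

*Proof.* The upper bound is Corollary 2.11. For the lower bound, fix $0<\theta<\theta_k(s)$ and set $h=\theta/(26\pi)$ and $\epsilon=h/8>\theta/700$. It suffices to show that $D_k(s)\ge\epsilon$.

Let $i$ be the number of indices with $s_j>\epsilon$, and write
$$Z_p=\epsilon\begin{bmatrix}0&I_p\\I_p&0\end{bmatrix}.$$
If $i>k$, the matrix $Z_{k+1}$ is admissible, and (1.2) gives $d_k(Z_{k+1})\ge\epsilon$.

Otherwise let $m=k-i$, so that $\sum_{j>i}s_j>(m+1)\theta$. Apply Lemma 3.1 with $a_l=s_{i+l}/(2\pi)$ and $N$ large enough. We get a matrix $A_0$, of size $n_0$, such that $d_m(A_0)>\epsilon$ and $\sigma_j(Y)\le s_{i+j}$ for its off-diagonal blocks. This concludes the proof when $i=0$.

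For $i>0$, insert $M$ decoupled copies of $Z_i$ between any two consecutive indices of $A_0$. The resulting matrix $A_M$ is admissible, because each of its blocks acquires at most $i$ further nonzero singular values, all equal to $\epsilon$. Suppose that there are $\eta<\epsilon$ and $B_M\in\mathcal Q_k$ with $\|A_M-B_M\|_2\le\eta$ for all $M$. Let $B'_M$ be the principal submatrix of $B_M$ on the indices of $A_0$.

Fix a cut $t$ of $A_0$. The $n_0$ rows of $A_M-B_M$ indexed by $A_0$ have squared Frobenius norm at most $n_0\eta^2$. Hence, for one of the copies of $Z_i$ inserted at $t$, the entries of $B_M$ in these rows and in the columns of that copy form a matrix of norm at most $\eta\sqrt{n_0/M}$. The lower block of $B_M$ at the midpoint of that copy contains a submatrix
$$\begin{bmatrix}P&Q\\R&L_t(B'_M)\end{bmatrix},\qquad\|P-\epsilon I_i\|_2\le\eta,\quad\|Q\|_2\le\eta,\quad\|R\|_2\le\eta\sqrt{n_0/M}.$$
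The Schur complement $L_t(B_M')-RP^{-1}Q$ has rank at most $k-i=m$, so $\sigma_{m+1}(L_t(B'_M))\to0$ as $M\to\infty$. The upper blocks are treated in the same way. Any limit point of $B'_M$ then belongs to $\mathcal Q_m$ and lies within $\eta$ of $A_0$, which is impossible. ∎

## 4. Estimating the distance and constructing the approximant

### 4.1. A convex estimate

Theorem 3.2 describes the worst case. For an individual matrix, the first bound in (2.6) allows us to replace the rank constraints by the convex function $\|\cdot\|_{\rm off}$.

Given $A$ and $k$, let $\epsilon$ be the right-hand side of (1.2). Lemma 2.2, applied to both triangular parts, provides $B_0\in\mathcal Q_k$ such that all the off-diagonal blocks of $A-B_0$ have norm at most $\epsilon$. (If $\epsilon=0$, take $B_0=A$.) For an integer $m\ge0$, the number
$$\rho_m:=\min_N\Big\{\|A-B_0-N\|_2+\frac{c_0}{m+1}\|N\|_{\rm off}\Big\}$$
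is the value of a semidefinite program of size polynomial in $n$.

**Theorem 4.1.** *For all $A$, $k$ and $m$,*
$$d_{k+m}(A)\le\rho_m\le\Big(1+\frac{4c_0k}{m+1}\Big)d_k(A).$$

*Proof.* By (2.6), any $N$ is within $c_0\|N\|_{\rm off}/(m+1)$ of $\mathcal Q_m$. Adding $B_0$ gives the first inequality. For the second, let $B$ attain the minimum in (1.1) and take $N=B-B_0$. Its off-diagonal blocks have rank at most $2k$ and norm at most $\epsilon+d_k(A)\le2d_k(A)$, so $\|N\|_{\rm off}\le4k\,d_k(A)$. ∎

The choice $m=k$ gives $d_{2k}(A)\le\rho_k\le(1+4c_0)d_k(A)$. For $m\ge4c_0k/\eta$, the factor becomes $1+\eta$. Neither estimate depends on $n$.

### 4.2. A randomized selection

Lemma 2.7 is an existence statement. It can be replaced by the following procedure, which combines the barrier sampling of [3, 7] with randomly pivoted Cholesky steps [6].

**Algorithm 1.** Set $R=2I$ and $\Sigma=\emptyset$. For each index $b$ in turn, compute $p=\mu_bv_b^*Rv_b$, and do the following.

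- With probability $\min\{1,p\}$, add $b$ to $\Sigma$ and set $R\leftarrow R-Rv_bv_b^*R/(v_b^*Rv_b)$.
- Otherwise, set $R\leftarrow R+\mu_bRv_bv_b^*R/(1-p)$.

**Lemma 4.2.** *If $\|v_b\|\le1$ for all $b$, the output of Algorithm 1 always satisfies (2.4), and $\Pr(\Gamma\subseteq\Sigma)\le\prod_{b\in\Gamma}2\mu_b$ for every set of indices $\Gamma$.*

*Proof.* Consider the compression of $\frac12I-\sum_{b\text{ processed}}\mu_bv_bv_b^*$ to the orthogonal complement of the selected vectors. By induction, using the Sherman–Morrison and Schur complement formulas, it is positive definite, and $R$ is its inverse extended by zero. This gives (2.4).

For a set $\Gamma$ of unprocessed indices, let $\Delta_\Gamma=\det[v_b^*Rv_{b'}]_{b,b'\in\Gamma}$. When $b\notin\Gamma$ is processed, $R$ becomes $R+xRv_bv_b^*R$ for a random number $x$ with $\mathbb E[x]\le0$. Since $\Delta_\Gamma$ is affine and nondecreasing in $x$, its expectation does not increase. When $b\in\Gamma$ is processed, the probability of selecting it, multiplied by the resulting value of $\Delta_{\Gamma\setminus\{b\}}$, is at most $\mu_b\Delta_\Gamma$. By backward induction, the conditional probability of selecting all of $\Gamma$ is at most $\Delta_\Gamma\prod_{b\in\Gamma}\mu_b$. Initially $\Delta_\Gamma\le2^{|\Gamma|}$, by Hadamard's inequality. ∎

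**Corollary 4.3.** *If Algorithm 1 replaces Lemma 2.7, the error bound of Theorem 2.10 still holds. For each triangular part, with probability at least $1/2$, all the ranks exceed the bounds of that theorem by at most $2\log_2(2n)$.*

*Proof.* In the proof of Theorem 2.8, with $\delta=1$, the indices that are not one-sided at $t$ have total weight at most $9\ell(t)$. By Lemma 4.2, the probability of selecting at least $r$ of them is at most $(18\ell(t))^r/r!$, which is at most $2^{-r}$ for $r\ge98\,\ell(t)$. Corollary 2.9 uses $n-1$ cuts. By a union bound, with probability at least $1/2$ the count is at most $\max\{98\,\ell(t),\log_2(2n)\}$ at all of them. The ranks of $\widehat K$ therefore increase by at most $\log_2(2n)$, and they enter twice in the ranks of $\widehat T$. ∎

Apart from this step, the construction needs dense factorizations of polynomial size and the decomposition of Lemma 2.4, which is a semidefinite feasibility problem in the blocks $T_I$. We make no claim about its behavior in finite precision.

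## 5. Sylvester equations and their generalizations

We return to the setting of [15]. For standard Sylvester equations, rational approximation yields approximants whose error is governed by Zolotarev numbers; see [17, Theorem 2.3]. The true singular values may be much smaller than these estimates, as observed in [15]. The next result is stated in terms of the true ones.

**Corollary 5.1.** *Let $AX+XB=C$, where $A$ and $B$ are Hermitian with spectra in $[a,b]$, $0<a<b$. Let $\nu$ be the sum of the quasiseparable orders of $A$, $B$ and $C$, and let $m=\nu\lceil\frac14\log(4b/a)\rceil$. Then, for every $k\ge0$,*
$$d_{k+m}(X)\le2c_0\max_{Y\in\mathrm{Off}(X)}\sigma_{k+1}(Y).$$

*Proof.* As shown in the proof of [15, Theorem 2.7], each $Y\in\mathrm{Off}(X)$ solves a Sylvester equation whose coefficients are principal submatrices of $A$ and $B$, and whose right-hand side has rank at most $\nu$. By [4, Theorem 2.1 and Corollary 3.2],
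$$\sigma_{j+\nu l}(Y)\le4\exp\big(-\pi^2l/\log(4b/a)\big)\,\sigma_j(Y),\qquad j,l\ge1.$$
Hence $\sigma_{j+m}(Y)\le\frac12\sigma_j(Y)$, and so $\sum_{j>k}\sigma_j(Y)\le2m\,\sigma_{k+1}(Y)$. Apply (1.3) at order $k+m$ with $i=k$. ∎

For generalized Lyapunov equations, [15, Section 5] treats additional terms that have low rank, or that are small enough for a short Neumann series. Since (2.6) needs only a bound on nuclear norms, we can consider the general equation
$$\mathcal L(X):=\sum_{j=1}^sA_jXB_j=C, \tag{5.1}$$
with $n\times n$ coefficients and $\mathcal L$ invertible. Define
$$\kappa:=\Big(\max_{Z\neq0}\frac{\|\mathcal L^{-1}(Z)\|_*}{\|Z\|_*}\Big)\sum_{j=1}^s\|A_j\|_2\|B_j\|_2 .$$

**Theorem 5.2.** *If $C$ and all the $A_j,B_j$ belong to $\mathcal Q_k$, the solution of (5.1) satisfies*
$$d_m(X)\le\frac{6c_0\,k\,\kappa}{m+1}\,\|X\|_2,\qquad m\ge0.$$
*Conversely, for every $m$ there is such an equation, with size and number of terms depending on $m$, for which $k=1$, $\kappa\le4$ and $d_m(X)\ge\|X\|_2/(104(m+1))$.*

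*Proof.* Let $\Pi_t$ be the projector onto the first $t$ coordinates. For any $M$, the commutator satisfies $\|[\Pi_t,M]\|_*=\|L_t(M)\|_*+\|U_t(M)\|_*$. This is at most $2k\|M\|_2$ when $M\in\mathcal Q_k$. From (5.1) we get
$$\mathcal L([\Pi_t,X])=[\Pi_t,C]-\sum_j\big([\Pi_t,A_j]XB_j+A_jX[\Pi_t,B_j]\big).$$
Since $\|C\|_2\le\|X\|_2\sum_j\|A_j\|_2\|B_j\|_2$, it follows that $\|X\|_{\rm off}\le6k\kappa\|X\|_2$. The upper bound is now a consequence of (2.6).

For the converse, apply Lemma 3.1 with $N=104(m+1)$, $a_l=1/N$ and $h=8/N$, and call the resulting matrix $A_0$. Let $e_1,e_2$ be the canonical basis of $\mathbb C^2$, and set
$$\mathcal M(X)=\frac1N\sum_{l=1}^N\varepsilon_l\,(P_l\otimes e_2e_1^T)\,X\,(P_l\otimes e_1e_2^T).$$
The equation $X-\mathcal M(X)=I\otimes e_1e_1^T$ has data in $\mathcal Q_1$. As $\mathcal M^2=0$ and $\mathcal M$ is a contraction in the nuclear norm, we have $\kappa\le4$. The solution is $X=I\otimes e_1e_1^T+A_0\otimes e_2e_2^T$. It has norm $1$ and contains $A_0$ as a principal submatrix, so $d_m(X)\ge d_m(A_0)>1/N$. ∎

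**Example 5.3.** Consider $AX+XA^*+\sum_jM_jXM_j^*=C$, with $A+A^*\succeq2aI$ and $\mu:=\sum_j\|M_j\|_2^2<2a$. The inverse of $X\mapsto AX+XA^*$ is $Z\mapsto\int_0^\infty e^{-tA}Ze^{-tA^*}dt$, and its norm on nuclear matrices is at most $1/(2a)$. Therefore
$$\kappa\le\frac{2\|A\|_2+\mu}{2a-\mu}.$$
For data in $\mathcal Q_k$, order $O(k\kappa/\epsilon)$ suffices for relative accuracy $\epsilon$. This holds for nonnormal $A$, for $M_j$ of full rank, and for any dimension and number of terms.

## 6. Final remarks

We have shown that the soft ranks of the off-diagonal blocks can be attained simultaneously, with an error that does not depend on the size of the matrix. This determines, up to absolute constants, the worst-case distance from $\mathcal Q_k$ under any prescribed bounds on the singular values. A matrix in $\mathcal Q_k$ has HODLR rank at most $k$ and HSS rank at most $2k$, so the upper bounds carry over to those formats.

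The constant $c_0$ has not been optimized. It is far too large for the estimates to serve as truncation criteria, and its best value is unknown. It would also be useful to have an efficient and numerically stable construction that attains the ranks of Theorem 2.10 without the additive logarithm of Corollary 4.3.

## References

1. V. M. Adamyan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR Sb., 15 (1971), pp. 31–73.
2. N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937.
3. J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.
4. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.
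5. D. A. Bini, S. Massei, and L. Robol, *On the decay of the off-diagonal singular values in cyclic reduction*, Linear Algebra Appl., 519 (2017), pp. 27–53.
6. Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, *Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations*, Comm. Pure Appl. Math., 78 (2025).
7. M. B. Cohen, C. Musco, and J. Pachocki, *Online row sampling*, Theory Comput., 16 (2020).
8. R. R. Coifman and R. Rochberg, *Representation theorems for holomorphic and harmonic functions in $L^p$*, Astérisque, 77 (1980), pp. 11–66.
9. P. Dewilde and A.-J. van der Veen, *On the Hankel-norm approximation of upper-triangular operators and matrices*, Integral Equations Operator Theory, 17 (1993), pp. 1–45.
10. V. Dujmović, R. Hickingbotham, J. Hodor, G. Joret, H. La, P. Micek, P. Morin, C. Rambaud, and D. R. Wood, *The grid-minor theorem revisited*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.
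11. K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.
12. R. Kyng, K. Luh, and Z. Song, *Four deviations suffice for rank 1 matrices*, Adv. Math., 375 (2020), 107366.
13. S. Lall and C. Beck, *Error-bounds for balanced model-reduction of linear time-varying systems*, IEEE Trans. Automat. Control, 48 (2003), pp. 946–956.
14. A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015), pp. 327–350.
15. S. Massei, D. Palitta, and L. Robol, *Solving rank structured Sylvester and Lyapunov equations*, arXiv:1711.05493.
16. S. Massei and L. Robol, *Decay bounds for the numerical quasiseparable preservation in matrix functions*, Linear Algebra Appl., 516 (2017), pp. 212–242.
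17. S. Massei and L. Saluzzi, *On the data-sparsity of the solution of Riccati equations with applications to feedback control*, arXiv:2408.16569.
18. A. A. Pekarskii, *Tchebycheff rational approximation in the disk, on the circle, and on a closed interval*, Math. USSR Sb., 61 (1988), pp. 87–102.
19. V. V. Peller, *Hankel Operators and Their Applications*, Springer, New York, 2003.
20. H. Sandberg and A. Rantzer, *Balanced truncation of linear time-varying systems*, IEEE Trans. Automat. Control, 49 (2004), pp. 217–229.
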